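# Random Initialization Suffices for Orthogonal Synchronization up to Noise $n^{1/2-o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized power method (GPM) estimates $n$ orthogonal $d\times d$ matrices from pairwise measurements with Gaussian noise of level $\sigma$. Its guarantees for general $d$ require a spectral initialization. Ling asked why a random initialization also works, and a recent preprint treats the case $d=3$. We prove that for every $2\le d\le n^{1/4}$, GPM started from independent Haar matrices converges linearly to the maximum likelihood estimator whenever $\sigma\le\sqrt n\,(de^{\sqrt{\log n}})^{-O(1)}$. For $d=n^{o(1)}$ this range is $n^{1/2-o(1)}$, and the exponent $1/2$ is optimal for any estimator. We also determine the escape time. If $\sigma=n^\beta$ with $\beta<1/2$, the iterates are uninformative before step $1/(1-2\beta)$ and consistent after it. The proof represents the discontinuous iteration exactly as a recursion on independent blocks, and controls that recursion uniformly over its memory coefficients.

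## 1 Introduction

Synchronization is the problem of recovering group elements from noisy measurements of their ratios. It is a basic model of nonconvex estimation, with applications in computer vision, robotics and cryo-electron microscopy. In the benchmark version one observes $A_{ij}=Z_iZ_j^\top+\sigma\Xi_{ij}$, where $Z_1,\dots,Z_n\in O(d)$ are unknown and the noise is Gaussian.

GPM repeatedly multiplies its iterate by $A$ and replaces each block by its polar factor. Ling [3] proved that, from a spectral initialization, it converges to the maximum likelihood estimator (MLE) when $\sigma\lesssim\sqrt n/(d+\sqrt{d\log n})$. He noted that the spectral step appears unnecessary in experiments and posed the problem of justifying random initialization [3, Section 3].

A random start has overlap only about $n^{-1/2}$ with the truth. One must follow this small quantity through many iterations that reuse the same noise. Moreover, the polar map is discontinuous, and no lower bound on the singular values of its inputs is available during these iterations. The usual perturbative comparisons between trajectories therefore do not apply.

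**Our Contributions.**

**(1) Global convergence at the optimal noise exponent (Theorem 2).** We answer Ling's question for general $d$, up to a factor $d^{O(1)}e^{O(\sqrt{\log n})}$ in the noise level. The algorithm is unmodified and uses no fresh samples, added noise or extra columns.

**(2) The escape time (Corollary 1).** We prove matching upper and lower bounds on the number of steps needed to find the signal.

**(3) A response bound for the polar map (Theorem 1).** We show that an averaged polar map transmits a signal in every direction. This needs only a symmetry, a weak size bound and a small Gaussian component in the input. It replaces a computation of the limiting dynamics.

## 2 Related Work

**Power Methods for Synchronization.** Boumal [1] analyzed GPM for phase synchronization. Zhong and Boumal [2] reached $\sigma\lesssim\sqrt{n/\log n}$ from a spectral start, using a leave-one-out argument that Ling [3] extended to $O(d)$. Other work treats subgroups [5] and Newton–Schulz retractions [6]. The closest work is [4], which proves convergence from a random start for $O(3)$ under GOE noise. We do not use that result, and our claim of novelty is the statement for general $d$. Our local analysis (Lemma 7) adapts [2, 3].

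**Benign Landscapes.** Enlarging the blocks to $d\times p$ with $p\ge d+2$ can remove spurious local optima [7, 8]. Those results do not cover the disconnected space $O(d)^n$ on which GPM runs.

**Dynamics from Random Starts.** Random initialization has been analyzed for gradient descent in phase retrieval [9]. It has also been analyzed for approximate message passing in $\mathbb Z_2$ synchronization at constant signal-to-noise ratio [10], where the iteration has a smooth nonlinearity and a correction term that cancels memory. GPM has neither. We use Gaussian conditioning [11, 12], in a Gram–Schmidt form close to that of Li and Wei [13]. Our upper bound on the overlap is in the spirit of the query lower bounds of [14].

## 3 Theoretical Results

Section 3.1 states the model and the guarantees. Section 3.2 outlines the proofs, which are given in full in the appendices.

### 3.1 Main Theoretical Guarantees

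Let $N=nd$, and regard elements of $O(d)^n$ as $N\times d$ matrices. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $s_{\min}$ for the least singular value. The polar factor $\mathcal P(Y)$ is a maximizer of $\langle Y,O\rangle$ over $O\in O(d)$. Ties may be broken by any measurable rule.

> **Algorithm 1 (Randomly Initialized GPM).** Draw $X_1^0,\dots,X_n^0$ independently from Haar measure on $O(d)$, independently of $A$. For $t\ge0$ and all $i$, set $X_i^{t+1}=\mathcal P((AX^t)_i)$.

**Assumption 1 (Gaussian Synchronization).** We observe $A=ZZ^\top+\sigma\Xi$, with $Z\in O(d)^n$ and $\sigma>0$. The matrix $\Xi$ is symmetric, and its blocks $\Xi_{ij}$, $i\le j$, are independent and centered Gaussian. Off-diagonal blocks have i.i.d. $\mathcal N(0,1)$ entries. The covariance of each diagonal block is at most that of a GOE matrix (variance 1 off the diagonal and 2 on it).

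This includes GOE noise, noiseless diagonal blocks, and the model of [3]. An MLE is a maximizer $\widehat X$ of $\langle A,XX^\top\rangle$ over $O(d)^n$.

Our first result concerns a single block. For a unit vector $b$, put
$$\psi_b(h)=\big(1+\|hb\|+2\|h\|_F/\sqrt d\big)^{-1}.$$

**Theorem 1 (Response of the Averaged Polar Map).** *Let $d\ge2$ and let $h=y+g\ell$ be a random $d\times d$ matrix. Here $g$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of $y$, and $\ell$ is deterministic with $s_{\min}(\ell)\ge\iota>0$. Suppose that $Oh$ has the law of $h$ for every $O\in O(d)$, and that $\mathbb E\psi_b(h)\ge1/11$ for every unit $b$. Let $\Psi(B)=\mathbb E\,\mathcal P(h+B)$. There is a symmetric matrix $\chi\succeq I/22$ such that:*

*(a) $\mathbb E[g^\top\mathcal P(h)]=\ell\chi$.*

*(b) $\|\Psi(m\ell)-m\ell\chi\|\le d^2\|m\|^2$ for every matrix $m$ with $d\|m\|\le1$.*

*(c) For every $B$ and an absolute constant $c>0$,*
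$$s_{\min}(\Psi(B))\ge\frac{c\,\iota^4\,s_{\min}(B)}{d^2(\|B\|+11\sqrt d)^5}.$$

**Remark 1 (Uniformity of the Response).** The lower bound on $\chi$ depends on neither $\iota$ nor $d$. This matters because the fresh randomness in GPM may shrink at every step.

**Definition 1 (Scales and Escape Time).** Put
$$\lambda=\frac{\sqrt{n/d}}{\sigma},\qquad \Gamma=d\,e^{\sqrt{\log n}},\qquad t_*=\min\{t\in\mathbb N:\lambda^t\ge\Gamma^6\sqrt n\}.$$
The overlap is $M_t=Z^\top X^t/n$. Distances are measured by $\operatorname{dist}(X,Y)=\min_{Q\in O(d)}\|X-YQ\|_F/\sqrt n$.

**Theorem 2 (Global Convergence from a Random Start).** *There is an absolute constant $n_0$ with the following property. Suppose that Assumption 1 holds, $n\ge n_0$, $2\le d\le n^{1/4}$, and*
$$\sigma\le\Gamma^{-80}\sqrt{n/d}.$$
*With probability at least $1-e^{-\sqrt{\log n}}$, the MLE is unique up to right multiplication by $O(d)$, and Algorithm 1 satisfies both of the following.*

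***Phase I (Small Overlap).** For every $t\ge0$, $\ \|M_t\|\le\Gamma^{10}\lambda^t/\sqrt n$.*

***Phase II (Linear Convergence).** For every $t\ge t_*$,*
$$\operatorname{dist}(X^t,\widehat X)\le 2^{-(t-t_*)}/\Gamma .$$

*Moreover, $\operatorname{dist}(\widehat X,Z)\le12\sqrt d/\lambda$ and $t_*\le2+\frac{\log n}{2\log\lambda}=O(\sqrt{\log n})$.*

**Corollary 1 (Sharp Escape Time).** *Let $1\le d=n^{o(1)}$ and $\sigma=n^\beta$ for a fixed $\beta<1/2$. For each fixed $t$, in probability,*
$$\|M_t\|\to0\quad\text{if }t<\frac1{1-2\beta},\qquad \operatorname{dist}(X^t,Z)\to0\quad\text{if }t>\frac1{1-2\beta}.$$
*With probability tending to one, $\operatorname{dist}(X^t,\widehat X)\to0$ linearly as $t\to\infty$.*

**Remark 2 (Optimality of the Exponent).** Suppose that all blocks except $Z_i$ are revealed. The measurements $A_{ij}$, $j\ne i$, have Kullback–Leibler divergence at most $nd/(2\sigma^2)$ from pure noise. For $d=n^{o(1)}$ and $\beta>1/2$ this tends to zero, so no estimator is consistent.

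### 3.2 Technical Overview of the Escape Analysis

**An Exact Recursion on Blocks.** Gaussian conditioning shows that all blocks follow one recursion, driven by independent inputs. Its coefficients are random and depend on every block. The recursion is semialgebraic, however, so a law of large numbers holds simultaneously for all values of the coefficients. We never need to compute or bound the memory coefficients.

**Isolating the Signal.** The signal enters only by shifting the Gaussian inputs. Without these shifts, the recursion is invariant under left multiplication by $O(d)$, whatever its coefficients are. Successive shifts grow by a factor of roughly $\lambda$. We remove the older shifts by a change of measure and apply Theorem 1 to the newest one.

**Keeping All Directions.** Theorem 1(a) shows that the fresh Gaussian component shrinks by at most a constant factor per step. Together with (b), this keeps the condition number of $M_t$ within a factor $e^{O(t)}$ of its initial value. Part (c) handles the one step at which the signal may be comparable to the noise. The argument needs $\lambda$ to exceed $e^{O(t)}$ for $t\approx\log n/\log\lambda$, which explains the factor $e^{O(\sqrt{\log n})}$.

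## 4 Limitations and Open Problems

**The Remaining Subpolynomial Factor:** For fixed $d$, spectral initialization is known to work up to $\sigma\asymp\sqrt{n/\log n}$. We fall short of that range by a factor $e^{O(\sqrt{\log n})}$, and we do not know whether random initialization reaches it.

**Constants and Large Blocks:** The exponent 80 is not optimized, so the theorem is of asymptotic interest. We do not obtain the optimal power of $d$ when $d$ grows polynomially in $n$.

**Other Noise Models:** The conditioning step uses Gaussian noise and a complete measurement graph.

## 5 Conclusion

For $d=n^{o(1)}$, GPM computes the maximum likelihood estimator from a random start at every noise level $n^\beta$ with $\beta<1/2$. Until it finds the signal, its overlap grows by a factor of roughly $\lambda$ per step in all $d$ directions. It then converges linearly.

## References

[1] N. Boumal. Nonconvex phase synchronization. *SIAM J. Optim.*, 2016.

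[2] Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.*, 2018.

[3] S. Ling. Improved performance guarantees for orthogonal group synchronization via generalized power method. *SIAM J. Optim.*, 2022. arXiv:2012.00470.

[4] Global convergence of the randomly initialized generalized power method for O(3) synchronization under GOE noise. arXiv:2612.42054.

[5] H. Liu, M.-C. Yue and A. M.-C. So. A unified approach to synchronization problems over subgroups of the orthogonal group. *Appl. Comput. Harmon. Anal.*, 2023.

[6] H. Peng, D. Han, X. Chen and M. Huang. NS-RGS: Newton-Schulz based Riemannian gradient method for orthogonal group synchronization. arXiv:2604.07372.

[7] A. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 2024.

[8] S. Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292.

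[9] Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019.

[10] G. Li, W. Fan and Y. Wei. Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. *PNAS*, 2023.

[11] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[12] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[13] G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

[14] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[15] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part III. *J. Symbolic Comput.*, 1992.

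[16] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[17] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[18] R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM J. Matrix Anal. Appl.*, 1995.

## Appendix A. Proof of Theorem 1: Response of the Polar Map

We use one elementary fact repeatedly. Shifting a standard Gaussian vector by a vector of length $r\le1$ has likelihood ratio $\rho=e^{\xi-r^2/2}$, with $\xi\sim\mathcal N(0,r^2)$. Direct integration gives
$$\|\rho-1\|_{L^2}\le2r,\qquad\|\rho-1-\xi\|_{L^2}\le r^2.\tag{1}$$

**Step 1: Linearization.** Shifting $g$ by $m$ gives
$$\Psi(m\ell)=\mathbb E\big[\mathcal P(h)\exp(d\langle g,m\rangle-d\|m\|_F^2/2)\big].\tag{2}$$
Thus $\Psi$ is smooth. Since $h+B$ is almost surely invertible, $\Psi$ is the gradient of the convex function $F(B)=\mathbb E(\|h+B\|_*-\|h\|_*)$.

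Left invariance gives $F(OB)=F(B)$ and $\Psi(OB)=O\Psi(B)$. Hence $\Psi(0)=0$, and $D\Psi(0)$ commutes with left multiplication by $O(d)$. Orthogonal matrices span all matrices, so $D\Psi(0)[B]=B\chi$ for some $\chi$. This matrix is symmetric because a Hessian is self-adjoint.

Differentiating (2) gives $m\ell\chi=d\,\mathbb E[\mathcal P(h)\langle g,m\rangle]$. Take $m=e_je_k^\top$, extract row $j$, and average over $j$. This gives row $k$ of (a). Part (b) follows from (1) and (2), with $r=\sqrt d\|m\|_F\le d\|m\|$.

**Step 2: The Lower Bound on $\chi$.** At an invertible matrix $Y=U\operatorname{diag}(s)V^\top$, the second derivative of the nuclear norm in the direction $ub^\top$ is
$$q(Y;u,b)=\sum_{j<k}\frac{(\tilde u_j\tilde b_k-\tilde u_k\tilde b_j)^2}{s_j+s_k},\qquad \tilde u=U^\top u,\quad\tilde b=V^\top b.$$
Second difference quotients of a convex function are nonnegative, so Fatou's lemma gives
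$$D^2F(B)[ub^\top,ub^\top]\ge\mathbb E\,q(h+B;u,b).\tag{3}$$
For unit vectors $u,b$ and $B=0$, the left side is $b^\top\chi b$. Average over uniform $u$ and apply Jensen's inequality twice:
$$b^\top\chi b\ge\mathbb E\,\frac1d\sum_j\tilde b_j^2\sum_{k\ne j}\frac1{s_j+s_k}
\ge\frac{d-1}{d}\,\mathbb E\,\frac1{\sum_j\tilde b_j^2s_j+\|h\|_*/(d-1)}.$$
We have $\sum_j\tilde b_j^2s_j\le\|hb\|$ and $\|h\|_*/(d-1)\le2\|h\|_F/\sqrt d$. Therefore $b^\top\chi b\ge\frac12\mathbb E\psi_b(h)\ge1/22$.

**Step 3: Signals of Arbitrary Size.** We may assume that $B$ is invertible. Fix a unit vector $u$, and put $r_0=\|B^\top u\|\ge s_{\min}(B)$ and $b=B^\top u/r_0$. Define
$$B(r)=(I-uu^\top)B+r\,ub^\top,\qquad f(r)=F(B(r)).$$
The reflection $I-2uu^\top$ maps $B(r)$ to $B(-r)$, so $f$ is even. Hence
$$\|\Psi(B)^\top u\|\ge f'(r_0)=\int_0^{r_0}f''(r)\,dr.\tag{4}$$

Fix $r\in[0,r_0]$, so that $\|B(r)\|\le\|B\|$. Put $Y=h+B(r)$, $P=\mathcal P(Y)$ and $\nu=\min_\pm\|Pb\pm u\|$. Lagrange's identity gives
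$$q(Y;u,b)\ge\frac{1-(u^\top Pb)^2}{2\|Y\|}\ge\frac{\nu^2}{4\|Y\|}.$$
Since $\|Y^\top Pb\|=\|Yb\|$, the quantity $\Omega=\big|\|Yb\|^2-\|Y^\top u\|^2\big|$ is at most $2\|Y\|^2\nu$. It follows that
$$q(Y;u,b)\ge\frac{\Omega^2}{16\|Y\|^5}.\tag{5}$$

Choose a unit vector $v\perp u$, and condition on $y$ and $(I-vv^\top)g$. Then $\Omega=|\zeta^2-a|$, where $a$ is fixed and $\zeta=v^\top Yb$ is Gaussian with standard deviation at least $\iota/\sqrt d$. The set $\{z:|z^2-a|\le x\}$ has length at most $3\sqrt x$. Therefore
$$\mathbb P(\Omega\le10^{-4}\iota^2/d)\le0.012.$$
Also, $\psi_b\le1$ always, and $\psi_b(h)\le1/23$ when $\|h\|_F>11\sqrt d$. Hence
$$\mathbb P(\|h\|_F\le11\sqrt d)\ge1/22.\tag{6}$$
So with probability at least $0.03$, both $\Omega\ge10^{-4}\iota^2/d$ and $\|Y\|\le\|B\|+11\sqrt d$ hold. Combining this with (3), (4) and (5) proves (c). ∎

## Appendix B. Formal Lemmas and Proofs of Theoretical Results

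Throughout, $n$ exceeds a large absolute constant and $\lambda\ge\Gamma^{80}$. We call an event *likely* if it has probability $1-O(e^{-2\sqrt{\log n}})$.

Conjugation by $\operatorname{diag}(Z_1,\dots,Z_n)$ preserves Assumption 1 and the law of the initialization, so we take $Z_i=I$. Put
$$W=\Xi/\sqrt N,\qquad[U,V]=U^\top V/n,\qquad H^t=\lambda ZM_t+WX^t.$$
Then $X_i^{t+1}$ is a polar factor of $H_i^t$. The event $\|W\|\le3$ is likely. Indeed, adding an independent centered matrix makes $W$ a normalized GOE matrix, so $\mathbb E\|W\|\le2+o(1)$, and Gaussian concentration applies.

We also set
$$T=\lceil\sqrt{\log n}/10\rceil,\qquad\varepsilon=\frac{\Gamma^6}{\sqrt n},\qquad a_t=\frac{\lambda^{t+1}}{\sqrt n},\qquad\tau=\min\{t\ge0:a_t>\Gamma^{-10}\}.$$
Then $50^T\le\Gamma$ and $\tau\le\log n/(2\log\lambda)<T$.

### B.1 Formal Statements and Proofs of Supporting Lemmas

**Lemma 1 (Initial Overlap).** *It is likely that all singular values of $\sqrt n\,M_0$ lie in $[\Gamma^{-2},\Gamma]$.*

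*Proof.* The upper bound follows from $\mathbb E\|M_0\|_F^2=d/n$ and Markov's inequality.

For the lower bound, let $D_j$ be the distance from column $j$ of $M_0$ to the span of the other columns. Then $s_{\min}(M_0)\ge d^{-1/2}\min_jD_j$. Condition on all columns but the $j$th of every $X_i^0$. The remaining columns are $\pm c_i$, with independent uniform signs.

Since $\mathbb E\|n^{-1}\sum_ic_ic_i^\top-I/d\|_F^2\le1/n$, we have $\sum_ic_ic_i^\top\succeq nI/(2d)$ except with probability $4d^2/n$. Project column $j$ of $M_0$ onto a unit vector orthogonal to the other columns. The Berry–Esseen theorem gives
$$\mathbb P(nD_j\le r)\le4d^2/n+C(r+1)\sqrt{d/n}.$$
Take $r=\sqrt{nd}\,\Gamma^{-2}$ and sum over $j$. The total is $O(d^2\Gamma^{-2}+n^{-1/8})$. ∎

Apply Gram–Schmidt to the iterates, starting with $Q_0=X^0$ and completing measurably if there is a rank deficiency. This gives $N\times d$ matrices $Q_t$ with $[Q_u,Q_v]=\mathbf 1_{u=v}I$ and
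$$X^t=\sum_{u\le t}Q_uL_{ut},\qquad\|L_{ut}\|\le1.$$
Let $\Pi_t$ be the projector onto the columns of $Q_0,\dots,Q_t$. Define
$$\ell_t=L_{tt},\qquad m_t=\lambda[Z,Q_t],\qquad B_t=m_t\ell_t,\qquad\mu_t=\sum_{u<t}\|m_u\|.$$
Then
$$\lambda M_t=\sum_{u\le t}m_uL_{ut},\qquad\|\lambda M_t-B_t\|\le\mu_t.\tag{7}$$
Let $\mathcal N_t$ be the event that $s_{\min}(\ell_u)\ge50^{-u}$ for all $u\le t$.

We next define a recursion on one block. Its input $\omega=(x_0,g_0,\dots,g_T)$ has independent components, with $x_0$ Haar and each $g_u$ having i.i.d. $\mathcal N(0,1/d)$ entries. For an arbitrary family $\theta=(m_u,L_{ut},\Theta_{ut})_{u\le t\le T}$ of $d\times d$ matrices, set
$$h_t=\sum_{u\le t}(g_u+m_u)L_{ut}+\sum_{u\le t}x_u\Theta_{ut},\qquad x_{t+1}=\mathcal P(h_t).\tag{8}$$
In (8) only, we take $\mathcal P(h)=0$ for singular $h$.

Lemmas 2–5 assume that $\Xi$ is GOE. Lemma 6 removes this restriction.

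**Lemma 2 (Exact Representation).** *On an enlarged probability space there are $N\times d$ matrices $G_0,\dots,G_T$ such that the tuples $\omega_i=(X_i^0,G_{0,i},\dots,G_{T,i})$ are i.i.d. copies of $\omega$, and $G_t$ is independent of $(Q_0,\dots,Q_t)$. For $t\le T$, almost surely on $\mathcal N_t$:*

*(a) $\max_i\|(\Pi_t)_{ii}\|\le n^{-4/5}$.*

*(b) There are random matrices $\Theta_{uv}$ such that (8), with the realized $m,L$ and input $\omega_i$, produces $h_u=H_i^u$ and $x_{u+1}=X_i^{u+1}$ for all $i$ and all $u\le t$.*

*Proof.* Take independent $N\times d$ matrices $G'_t$ with i.i.d. $\mathcal N(0,1/d)$ entries, and define
$$G_t=(I-\Pi_t)WQ_t+\Pi_tG'_t.$$
Let $\mathcal F_t$ be generated by $X^0$ and $(WQ_u,G'_u)_{u<t}$. Then $Q_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the compression of $W$ to the range of $I-\Pi_{t-1}$ is GOE with unchanged entry variances. This follows by induction from orthogonal invariance and the independence of the blocks of a GOE matrix.

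Hence $G_t$ is independent of $\mathcal F_t$ and has i.i.d. $\mathcal N(0,1/d)$ entries. It is also $\mathcal F_{t+1}$-measurable. This proves the distributional claims.

For (a), fix $i$ and let $S_t=1+\sum_{u\le t}\|Q_{u,i}\|$. The identity $Q_t=(X^t-\sum_{u<t}Q_uL_{ut})\ell_t^{-1}$ gives $S_t\le(1+50^t)S_{t-1}$. Thus $S_t\le2^{T+1}50^{T(T+1)/2}\le n^{1/10}$. Now use $\|(\Pi_t)_{ii}\|\le S_t^2/n$.

For (b), the columns of $WQ_u-G_u$ lie in the range of $\Pi_u$. On $\mathcal N_t$, this range is the column span of $X^0,\dots,X^u$. Together with (7), this gives the formula for $H^u$ in (8).

It remains to exclude singular blocks. Condition on $\mathcal F_u$ and $\Pi_uWQ_u$. Then $H_i^u$ is Gaussian with covariance $(I-\Pi_u)_{ii}\otimes\ell_u^\top\ell_u/d$, which is nondegenerate on $\mathcal N_u$ by (a). So $H_i^u$ is almost surely invertible on that event. ∎

**Lemma 3 (Uniform Law of Large Numbers).** *It is likely that $\|W\|\le3$ and that the following hold for all $t\le T$:*

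*(a) $\|G_t\|\le2\sqrt n$ and $\sum_{u\le t}\|[G_t,Q_u]\|\le\varepsilon$.*

*(b) For every $\theta$ and all unit vectors $v,b$, each of the functions*
$$f(\omega)=v^\top x_{t+1}b,\qquad v^\top g_t^\top x_{t+1}b,\qquad\psi_b(h_t-m_tL_{tt})$$
*satisfies $|n^{-1}\sum_if(\omega_i)-\mathbb Ef(\omega)|\le\varepsilon$.*

*Proof.* The first bound in (a) is the standard bound on the norm of a Gaussian matrix. The second follows from $\mathbb E\|[G_t,Q_u]\|_F^2=d/n$ for $u\le t$ and Markov's inequality.

For (b) we use three published facts.

1. An existential formula over the reals with at most $k$ variables and $k$ polynomials, each of degree at most $k$, is equivalent to a quantifier-free formula with $k^{O(k^2)}$ polynomials of degree $k^{O(k)}$ [15].
2. A family of sets defined by a quantifier-free formula with $k$ real parameters and $s$ polynomial predicates of degree at most $D$ has VC dimension at most $2k\log_2(8eDs)$ [16].
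3. If the subgraphs of a function class have VC dimension $V$ and the class has envelope $F$, its expected uniform sampling error is at most $C\|F\|_{L^2}\sqrt{V/n}$ [17, Theorems 2.6.7 and 2.14.1].

In (8), the relation $x=\mathcal P(h)$ says that either $\det h=0$ and $x=0$, or else $\det h\ne0$, $x^\top x=I$ and $x^\top h=R^\top R$ for some $R$. Introduce all intermediate matrices and norms as existential variables. The subgraph of each $f$ is then described by a formula as in fact 1, with parameters $(\theta,v,b)$ and $k=O(T^2d^2)$.

By facts 1 and 2, $V=O(k^3\log k)\le\Gamma^7$. An envelope is $1+\|g_t\|_F$. By fact 3, the expected errors, summed over $t$ and the three classes, total at most $CT\sqrt d\,\Gamma^{7/2}/\sqrt n\le\Gamma^4/\sqrt n$. Markov's inequality finishes the proof. ∎

Freeze the realized $L$ and $\Theta$ from Lemma 2. Let $h_t^\circ$ be the output of (8) with these coefficients, with every $m_u$ set to zero, and with a fresh input $\omega$. Expectations involving $h_t^\circ$ are over this input only. Put $\delta_t=2d\mu_t+\varepsilon$.

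**Lemma 4 (One-Step Estimates).** *Let $t<T$. Suppose that $\mathcal N_t$ and the event of Lemma 3 hold, and that $\delta_t\le1/200$. Then $h_t^\circ$ satisfies the hypotheses of Theorem 1 with $\ell=\ell_t$. Let $\Psi_t$ and $\chi_t$ be the resulting map and matrix. Then*
$$\|M_{t+1}-\Psi_t(B_t)\|\le\delta_t.\tag{9}$$
*If also $\delta_{t+1}\le1/200$, then $K_t=[G_t,Q_{t+1}]$ satisfies*
$$\|K_t\|\le2,\qquad\|K_t\ell_{t+1}-\ell_t\chi_t\|\le2\delta_{t+1}.\tag{10}$$

*Proof.* **Step 1: Removing the Older Shifts.** We have $h_t^\circ=y+g_t\ell_t$, with $y$ a function of $(x_0,g_0,\dots,g_{t-1})$. Multiplying every component of $\omega$ on the left by $O\in O(d)$ preserves its law and multiplies $h_t^\circ$ by $O$. So the law of $h_t^\circ$ is left invariant.

The matrix $h_t-B_t$ is obtained from $h_t^\circ$ by shifting $g_u$ by $m_u$ for each $u<t$. In standard Gaussian units this shift has length at most $d\mu_t$. By (1), it changes the expectation of any function bounded by 1 by at most $2d\mu_t$.

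Apply this to $h\mapsto v^\top\mathcal P(h+B_t)b$. Lemmas 2(b) and 3(b) then give (9). Substituting the random coefficients is legitimate because Lemma 3(b) is uniform in $\theta$.

**Step 2: The Size Condition.** We have $H_i^t-B_t=(WX^t)_i+\lambda M_t-B_t$. By (7) and $\|W\|\le3$, the averages over $i$ of $\|(H_i^t-B_t)b\|$ and of $\|H_i^t-B_t\|_F/\sqrt d$ are each at most $3+\mu_t$. Jensen's inequality, Lemma 3(b) and Step 1 give
$$\mathbb E\psi_b(h_t^\circ)\ge\frac1{10+3\mu_t}-\delta_t\ge\frac1{11}.$$

**Step 3: The Next Gaussian Component.** Let $\rho$ be the likelihood ratio for shifting all of $g_0,\dots,g_t$. Then
$$\mathbb E[g_t^\top x_{t+1}]=\mathbb E[(g_t-m_t)^\top\mathcal P(h_t^\circ)\rho].$$
For unit $v$ we have $\mathbb E\|g_tv\|^2=1$. By Cauchy–Schwarz, (1) and Theorem 1(a), this expectation is within $2d\mu_{t+1}+\|m_t\|$ of $\ell_t\chi_t$.

By Lemma 3(b), it is also within $\varepsilon$ of $[G_t,X^{t+1}]$. By Lemma 3(a), that matrix is within $\varepsilon$ of $K_t\ell_{t+1}$, and $\|K_t\|\le2$. Adding the errors gives (10). ∎

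**Lemma 5 (Escape).** *It is likely that $\mathcal N_\tau$ holds and that*
$$\|M_t\|\le2\Gamma^2\lambda^t/\sqrt n\quad(t\le\tau),\qquad s_{\min}(\lambda M_{t_*-1})\ge\Gamma^2.\tag{11}$$

*Proof.* Work on the events of Lemmas 1–3.

**Step 1: The Linear Regime.** We prove by induction that, for $t\le\tau$,
$$s_{\min}(\ell_t)\ge50^{-t},\qquad s_{\min}(B_t)\ge50^{-t}\Gamma^{-2}a_t,\qquad\|m_t\|\le3^t\Gamma a_t.\tag{12}$$
At $t=0$ this is Lemma 1, since $\ell_0=I$ and $B_0=m_0=\lambda M_0$.

Suppose that (12) holds through time $t$. Since $50^T\le\Gamma$,
$$s_{\min}(\ell_t)\ge\Gamma^{-1},\qquad\Gamma^{-3}a_t\le s_{\min}(B_t)\le\|B_t\|\le\|m_t\|\le\Gamma^2a_t.\tag{13}$$
Summing a geometric series and using $\varepsilon=\Gamma^6a_0/\lambda$, we also get
$$\mu_u\le2\Gamma^2a_u/\lambda,\qquad\delta_u\le2\Gamma^6a_u/\lambda\qquad(u\le t+1).\tag{14}$$

Let $t<\tau$, so that $a_t\le\Gamma^{-10}$. Then $\delta_t\le\delta_{t+1}\le2\Gamma^{-4}$, and Lemma 4 applies. By (10),
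$$2s_{\min}(\ell_{t+1})\ge50^{-t}/22-4\Gamma^{-4}\ge50^{-t}/25.$$
This is the first bound of (12) at time $t+1$.

By (7), (9) and Theorem 1(b),
$$\|B_{t+1}-\lambda B_t\chi_t\|\le\mu_{t+1}+\lambda\delta_t+\lambda d^2\|m_t\|^2\le2\Gamma^{-4}a_{t+1}.\tag{15}$$
Therefore
$$s_{\min}(B_{t+1})\ge\big(50^{-t}\Gamma^{-2}/22-2\Gamma^{-4}\big)a_{t+1}\ge50^{-t-1}\Gamma^{-2}a_{t+1},$$
which is the second bound.

Finally, substitute $B_t=m_t\ell_t$ and (10) into (15):
$$\|(m_{t+1}-\lambda m_tK_t)\ell_{t+1}\|\le2\Gamma^{-4}a_{t+1}+4\Gamma^{-4}\lambda\|m_t\|\le5\Gamma^{-2}a_{t+1}.$$
Since $s_{\min}(\ell_{t+1})\ge\Gamma^{-1}$, we obtain
$$\|m_{t+1}\|\le2\lambda\|m_t\|+5\Gamma^{-1}a_{t+1}\le3^{t+1}\Gamma a_{t+1}.$$
This closes the induction. The first claim in (11) follows from (7), (13) and (14).

**Step 2: The Transition.** By definition, $t_*-1$ is the first $t$ with $a_t\ge\Gamma^6$.

If $a_\tau\ge\Gamma^6$, then $t_*-1=\tau$, and
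$$s_{\min}(\lambda M_\tau)\ge(\Gamma^{-3}-2\Gamma^2/\lambda)a_\tau\ge\Gamma^2.$$

Otherwise $\Gamma^{-10}<a_\tau<\Gamma^6$ and $t_*-1=\tau+1$. By (13) and (14),
$$s_{\min}(B_\tau)\ge\Gamma^{-13},\qquad\|B_\tau\|\le\Gamma^8,\qquad\delta_\tau\le2\Gamma^{-68}.$$
Theorem 1(c), with $\iota=\Gamma^{-1}$, gives $s_{\min}(\Psi_\tau(B_\tau))\ge c'\Gamma^{-59}\ge2\Gamma^{-60}$. By (9), $s_{\min}(\lambda M_{\tau+1})\ge\lambda\Gamma^{-60}\ge\Gamma^2$. ∎

**Lemma 6 (General Diagonal Blocks).** *The event (11) is likely under Assumption 1.*

*Proof.* Let $W$ be normalized GOE, and let $W'$ be the normalized noise of Assumption 1. On the space of symmetric matrices, their covariances are $(2/N)\mathrm{Id}$ and $(2/N)(\mathrm{Id}-\mathcal R)$. Here $0\preceq\mathcal R\preceq\mathcal D$, and $\mathcal D$ is the projection onto block-diagonal matrices.

Consider the transcript $(X^0,WQ_0,\dots,WQ_\tau)$, stopped before the first $t$ at which $\max_i\|(\Pi_t)_{ii}\|$ exceeds $\eta=n^{-4/5}$. Observing it through time $t$ amounts to observing the projection of $W$ onto
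$$\mathcal V_t=\{S=S^\top:(I-\Pi_t)S(I-\Pi_t)=0\}.$$
Each step adds at most $Nd$ dimensions. Every $S\in\mathcal V_t$ equals $\Pi_tS+(I-\Pi_t)S\Pi_t$. Before the stopping time, each block row of $\Pi_t$ has norm at most $\sqrt\eta$, so $\|\mathcal DS\|_F\le2\sqrt\eta\|S\|_F$.

Use coordinates on $\mathcal V_t$ in which $W$ is standard Gaussian. The covariance of $W'$ then lies between $(1-4\eta)I$ and $I$. Condition on the earlier coordinates $\xi$. Under $W$, the new coordinates are standard Gaussian. Under $W'$, they are Gaussian with mean of norm at most $8\eta\|\xi\|$ and covariance between $(1-4\eta)I$ and $I$.

The conditional Kullback–Leibler divergence is therefore $O(\eta^2(\|\xi\|^2+Nd))$. By the chain rule, with expectations taken under $W$, the divergence between the stopped transcripts is $O(\eta^2NdT^2)=O(T^2n^{-1/10})$. By Pinsker's inequality, their total variation distance is $O(Tn^{-1/20})$.

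The event that no stopping occurs and (11) holds is determined by the stopped transcript. It is likely under $W$ by Lemmas 2(a) and 5. Hence it is likely under $W'$. ∎

The last lemma uses a standard one-sided bound for polar factors (compare [18]). For any $Y$ and any invertible $Y'$,
$$\|\mathcal P(Y)-\mathcal P(Y')\|_F\le\frac{2\|Y-Y'\|_F}{s_{\min}(Y')}.\tag{16}$$
To see this, write $P,P'$ for the two factors. Add the inequalities $\langle Y,P-P'\rangle\ge0$ and $\langle Y',P'-P\rangle\ge s_{\min}(Y')\|P-P'\|_F^2/2$, and apply Cauchy–Schwarz.

**Lemma 7 (Local Contraction).** *It is likely that the MLE is unique up to right multiplication, that $\operatorname{dist}(\widehat X,Z)\le12\sqrt d/\lambda$, and that one GPM step at least halves $\operatorname{dist}(X,\widehat X)$ for every $X\in O(d)^n$ with $\operatorname{dist}(X,\widehat X)\le1/8$.*

*Proof.* Assume $\|W\|\le3$. Put $\bar A=A/n=ZZ^\top/n+W/\lambda$ and $E=(W+3I)/\lambda$, so that $\|E\|\le6/\lambda$.

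**Step 1: Auxiliary Fixed Points.** Let $\phi(Y)$ be the Frobenius projection of $2Y$ onto the operator-norm unit ball. This map is 2-Lipschitz and equals $\mathcal P(Y)$ when $s_{\min}(Y)\ge1/2$. For $\|M-I\|_F\le1/8$, the equations
$$X_i=\phi(M+(EX)_i)$$
define a contraction. Its fixed point $X(M)$ is $4\sqrt n$-Lipschitz in $M$.

Let $W^{(i)}$ be $W$ with block row and column $i$ set to zero. Define $X^{(i)}(M)$ in the same way from $W^{(i)}$, and set it to zero if $\|W^{(i)}\|>3$. The contraction property gives
$$\|X(M)-X^{(i)}(M)\|_F\le\frac4\lambda\Big(\|(WX^{(i)}(M))_i\|_F+3\sqrt d\Big).$$

Given $W^{(i)}$, the entries of $(WX^{(i)}(M))_i$ are centered Gaussians of variance at most 2. Take an $n^{-1/2}$-net of the matrices $M$, of size at most $n^{d^2}$. With probability at least $1-1/n$, all these entries are at most $4d\sqrt{\log n}$ in absolute value, for every $i$ and every net point.

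The last display and the Lipschitz bound now give $\|(EX(M))_i\|\le\Gamma^3/\lambda\le1/8$ for all $i$ and $M$. Hence
$$s_{\min}\big(M+(EX(M))_i\big)\ge3/4,\qquad X(M)_i=\mathcal P\big(M+(EX(M))_i\big).\tag{17}$$

**Step 2: Identifying the MLE.** Rotate any MLE so that $\widehat M=[Z,\widehat X]$ is positive semidefinite. Comparing its objective value with that of $Z$ gives
$$\tfrac12\|\widehat X-Z\|_F^2\le n(d-\|\widehat M\|_F^2)\le6\sqrt{nd}\,\|\widehat X-Z\|_F/\lambda.$$
This proves the distance bound, and it implies $\|\widehat M-I\|_F\le1/8$.

Optimality in block $i$ shows that $(\bar A\widehat X)_i\widehat X_i^\top$ is symmetric and $\succeq\bar A_{ii}\succeq-3I/\lambda$. Thus $\widehat X_i$ is a polar factor of $\widehat M+(E\widehat X)_i$. By (16) and (17),
$$\|\widehat X-X(\widehat M)\|_F\le(16/\lambda)\|\widehat X-X(\widehat M)\|_F.$$
So $\widehat X=X(\widehat M)$, and $(\bar A\widehat X)_i\widehat X_i^\top\succeq I/2$ for all $i$. In particular, every MLE is a fixed point of GPM.

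**Step 3: Contraction.** Let $D=\operatorname{dist}(X,\widehat X)\le1/8$. Choose an optimal rotation $Q$ and put $U=X-\widehat XQ$. Then $[\widehat XQ,U]=-U^\top U/(2n)$, and so
$$\|[Z,U]\|_F\le D^2/2+12\sqrt d\,D/\lambda.$$
By (16) and Step 2, the next iterate is at distance at most
$$4\|\bar AU\|_F/\sqrt n\le\big(2D+60\sqrt d/\lambda\big)D\le D/2$$
from $\widehat X$. Any two MLEs are fixed points within distance $24\sqrt d/\lambda\le1/8$ of each other, so their distance is zero. ∎

### B.2 Proofs of the Main Results

**Proof of Theorem 2.** The event $\|W\|\le3$ and the events of Lemmas 6 and 7 hold together with probability at least $1-e^{-\sqrt{\log n}}$. Work on their intersection.

**Part I: Small Overlap.** For $t\le\tau$ the claim follows from (11). For $t>\tau$ we have $\lambda^t/\sqrt n>\Gamma^{-10}$, and the claim follows from $\|M_t\|\le1$.

**Part II: Linear Convergence.** Apply (16) to each block, with $Y=H_i^{t_*-1}$ and $Y'=\lambda M_{t_*-1}$. By (11),
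$$\operatorname{dist}(X^{t_*},Z)\le\frac{2\|WX^{t_*-1}\|_F}{\Gamma^2\sqrt n}\le\frac{6\sqrt d}{\Gamma^2}.$$
Thus $\operatorname{dist}(X^{t_*},\widehat X)\le1/\Gamma$, and Lemma 7 gives Phase II and the claims about the MLE. The bound on $t_*$ follows from its definition and $\lambda\ge\Gamma^6$. ∎

**Proof of Corollary 1.** Here $\Gamma=n^{o(1)}$ and $\lambda=n^{1/2-\beta-o(1)}$. For $d\ge2$, the claims follow directly from Theorem 2.

Now let $d=1$. The assumption $d\ge2$ was used only for the lower bound on $\chi$ and for part (c) of Theorem 1. We replace these two estimates.

In our application $\iota\le|\ell|\le1$. By (6), $\mathbb P(|y|\le14)\ge1/22-\mathbb P(|g|>3)\ge1/25$. The density of $h$ on $[-1,1]$ is therefore at least
$$c(\iota)=e^{-225/(2\iota^2)}/100.$$
Since the law of $h$ is symmetric, $\chi\ge2c(\iota)$ and $|\Psi(B)|\ge2c(\iota)\min(|B|,1)$.

Define $\iota_0=1$ and $\iota_{t+1}=c(\iota_t)\iota_t/2$. Replace $50^{-t}$ by $\iota_t$ in the definition of $\mathcal N_t$ and in (12). We only need times $t\le\tau\le1/(1-2\beta)$, so these are finitely many positive constants independent of $n$. For large $n$ they exceed $\Gamma^{-1}$, and the bound in Lemma 2(a) improves to $O(1/n)$.

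Equations (10) and (15) close the induction with $\chi_t\ge2c(\iota_t)$ in place of $\chi_t\ge1/22$. At the transition, $|\Psi_\tau(B_\tau)|\ge2c(\iota_\tau)\Gamma^{-13}\ge2\Gamma^{-60}$. The remaining steps are unchanged. ∎
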